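\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{remark}[1][Remark]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Blocking Bandits at a Finite Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In blocking bandits, an arm that has been played cannot be used again until its delay has passed. The greedy algorithm, which needs no knowledge of the delays, is known to collect a $1-1/e$ fraction of the optimal reward as the horizon $T$ tends to infinity. We determine its guarantee at finite horizons. Its worst-case ratio is exactly $(10-2\sqrt3)/11\approx0.594$, and for every $T$ it is an optimal deterministic policy among those that are not told the delays. When $T$ is at least $\lambda$ times the largest delay $D$, the worst-case ratio is $1-1/e-e^{-(\gamma+o(1))\lambda}$, where $\gamma\approx1.820$ is an explicit elliptic integral. Thus the error term, previously bounded only by a multiple of $1/T$, is exponentially small, yet no fixed $\lambda$ removes it. It disappears from a horizon of order $D\log D$ onwards. Finally, we give a randomized policy that attains $1-1/e$ at every horizon without being told the delays or the horizon.
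\end{abstract}

\section{Introduction}\label{sec:intro}
Blocking bandits were introduced by Basu, Sen, Sanghavi and Shakkottai~\cite{bsss} to model actions that need a rest between uses, such as recommending a song or sending a job to a machine. Arm $i$ has a mean reward $\mu_i$ and a delay $D_i$, and two plays of it must be at least $D_i$ slots apart. The central algorithm of~\cite{bsss} is \emph{Oracle Greedy}, which always takes the best arm that is not blocked. With $K$ arms and horizon $T$, the guarantee given there is a fraction $1-1/e-KD_1/(\mu_1T)$ of the optimum, and the worst example given has ratio about $3/4$.

This guarantee is empty unless the horizon is much longer than the number of arms times a delay. A user of a recommendation service often leaves well before that. Two questions follow. Is the error term a real loss, and how large is it? And since Oracle Greedy never looks at the delays, could another policy with the same information do better? The second question is a planning version of one raised at the end of~\cite{bsss}, on the benefit of knowing the delays. We answer the first question sharply at both short and long horizons, and the second exactly for deterministic policies.

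\textbf{Illustrative Example:} Take $T=8$ and five arms of reward $1$ with delays $8,7,6,5,4$. Name each arm by its delay, and suppose that ties favor the longer delay. Oracle Greedy plays $8\,7\,6\,5\,4$ and then idles three times, because every arm comes back in slot $9$. The schedule $6\,4\,5\,7\,8\,4\,6\,5$ is valid and never idles. The ratio is $5/8<1-1/e$. We call such an instance a \emph{staircase}. Staircases turn out to be the worst case at every horizon.

\subsection{Main Contributions}
1. \textbf{Exact Ratio:} At every horizon, Oracle Greedy collects at least a fraction
\[
\alpha^*=\frac{10-2\sqrt3}{11}=0.5941\ldots
\]
of the optimum, with no additive loss. We construct instances with ratio $\alpha^*+O(T^{-1/2})$ (Theorem~\ref{thm:exact}).

2. \textbf{Optimality of Greedy:} For each $T$, no deterministic policy that is not told the delays has a better worst-case ratio than Oracle Greedy (Theorem~\ref{thm:minimax}). This holds even if the policy knows $T$ and the means and has unlimited computing power.

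3. \textbf{Exact Convergence Exponent:} If all delays are at most $T/\lambda$, the worst-case ratio of Oracle Greedy is $1-1/e-e^{-(\gamma+o(1))\lambda}$ (Theorem~\ref{thm:long}), where
\begin{equation}\label{eq:gamma}
\gamma=\pi\int_{\theta}^{1}\sqrt{\frac{x^2-\theta^2}{1-x^2}}\,dx\approx1.820,\qquad \theta=\frac1{e-1}.
\end{equation}
For delays at most $D$, the horizon from which $1-1/e$ holds with no error term is $\Theta(D\log D)$. We locate its leading constant within a factor of two (Corollary~\ref{cor:threshold}).

4. \textbf{Randomization:} A randomized variant of greedy attains $1-1/e$ at all horizons without being told the delays (Theorem~\ref{thm:random}). No such randomized policy can exceed $2\sqrt2-2\approx0.828$ (Proposition~\ref{prop:randomupper}). We do not close this last gap.

\subsection{Connections to Existing Work}
1. \textbf{Blocking Bandits:} The long-run planning problem was studied before~\cite{bsss} by Sgall, Shachnai and Tamir~\cite{sst}, as scheduling with vacations. Later work adds contexts~\cite{bpcs}, matroid constraints~\cite{pc}, random delays~\cite{apbcs} and recharging payoffs~\cite{pcs}. These guarantees are asymptotic. For example, the $1-1/e$ algorithm of~\cite{pc} uses the delays and loses an additive term proportional to the largest one. The tight examples for greedy in~\cite{pc,apbcs} have ratio $1/2$, but they use several plays per slot. To our knowledge, the finite-horizon ratio in the original model had not been determined.

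2. \textbf{Finite Pinwheel Covering:} Filling every slot with unit-reward arms is the pinwheel covering problem. Kanellopoulos~\cite{kan} studies a finite version in which all arms are used equally often, and shows that it requires $\sum_i1/D_i\ge1$. The preprint~\cite{horizons} asks how long an instance that eventually fails can keep covering. Our bounds depend on a different quantity, the fraction of slots that can be filled when $\sum_i1/D_i$ is below $1$.

3. \textbf{Distinct Differences:} Scheduling a staircase resembles building a Langford sequence~\cite{simpson}, and our bound on the sum of spans is the usual counting argument for such sequences. In the continuous limit we need uniform variables with a prescribed sum, a question of joint mixability~\cite{ww}. We use the classical device of projecting a random point of a sphere, familiar from Colonel Blotto games~\cite{gw}.

4. \textbf{Band-Limited Functions:} Bounding a sum over well-spaced points with a band-limited weight is the method behind the large sieve~\cite{montgomery}. In the other direction, a signal with only high frequencies can keep one sign on a long interval~\cite{logan}. Integrals like~\eqref{eq:gamma} occur in the asymptotics of prolate spheroidal functions~\cite{slepian}. We borrow these ideas and prove the estimates that we need.

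5. \textbf{Online Matching:} Our randomized policy uses the perturbation of Aggarwal, Goel, Karande and Mehta~\cite{agkm}, which extends Ranking~\cite{kvv}, and the gain-sharing analysis of Devanur, Jain and Kleinberg~\cite{djk}. The new step is to slow down the clock of each arm, which supplies the monotonicity that this analysis requires.

\section{Problem Definition}
There are $K$ arms with means $1\ge\mu_1\ge\dots\ge\mu_K\ge0$ and integer delays $D_i\ge1$. The slots are $[T]=\{1,\dots,T\}$.

\textbf{Blocking:} All arms are available in slot $1$. In each slot the player takes one available arm or idles. An arm $i$ played in slot $t$ is blocked in slots $t+1,\dots,t+D_i-1$. The \emph{density} of an instance is $\sigma=\sum_i1/D_i$.

\textbf{Optimization:} The reward of a schedule is the sum of the means of its plays, and $\OPT$ is the largest reward of a valid schedule. Oracle Greedy plays the available arm of smallest index, and $G$ denotes its reward. A \emph{unit instance} has all means equal to $1$. Our examples are unit instances, and an arbitrarily small perturbation of the means makes their order strict.

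\textbf{Information:} A policy is \emph{delay-oblivious} if it is not given the delays. It may know $K$, $T$ and the means, and in each slot it sees which arms are available. In particular it learns $D_i$ when arm $i$ first returns.

\textbf{Ratios:} Let $\rho(T,D)$ be the infimum of $G/\OPT$ at horizon $T$, over instances with $\mu_1>0$ and all delays at most $D$. A delay above $T$ acts like the delay $T$, so $\rho_T=\rho(T,T)$ is the unrestricted ratio. For long horizons we put
\[
\bar\rho(\lambda)=\inf\{\rho(T,D):T\ge\lambda D\}.
\]
All logarithms are natural.

\section{Scheduling with Unknown Delays}
\subsection{Reduction to Staircases}
We begin with two simple facts. The second is the counting step of~\cite{bsss}.

\begin{lemma}\label{lem:basic}
(i) The value $\rho(T,D)$ is unchanged if only unit instances are allowed.

(ii) Suppose that Oracle Greedy plays arm $i$ exactly $n_i$ times, and let $G_i=n_1+\dots+n_i$ and $G_0=0$. Then $n_iD_i\ge T-G_{i-1}$. On a unit instance it follows that
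\begin{equation}\label{eq:product}
G\ge T\Big(1-\prod_i(1-1/D_i)\Big)\ge T(1-e^{-\sigma}).
\end{equation}
\end{lemma}
\begin{proof}
(i) Let $M_k$ be the largest number of slots that arms $1,\dots,k$ can fill, and put $\mu_{K+1}=0$. Then $G=\sum_k(\mu_k-\mu_{k+1})G_k$ and $\OPT\le\sum_k(\mu_k-\mu_{k+1})M_k$. Later arms do not affect the greedy plays of arms $1,\dots,k$. So $G_k/M_k$ is the ratio of the unit instance on those arms.

(ii) In a slot not taken by arms $1,\dots,i-1$, arm $i$ is played or blocked. These $T-G_{i-1}$ slots therefore lie in $n_i$ intervals of length $D_i$. Hence $T-G_i\le(1-1/D_i)(T-G_{i-1})$.
\end{proof}

\begin{definition}
For $1\le B\le P$, the \emph{staircase} $S(P,B)$ is the unit instance with $B$ arms and delays $D_j=P-j+1$. We write $L(T,B)$ for the optimum of $S(T,B)$ at horizon $T$.
\end{definition}

On $S(P,B)$, Oracle Greedy plays arm $j$ in slot $j$ and then idles until slot $P+1$, when all arms return together. It therefore earns exactly $B$ in each period of $P$ slots.

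\begin{lemma}\label{lem:universal}
For every $T$ we have $\rho_T=\min_{1\le B\le T}B/L(T,B)$.
\end{lemma}
\begin{proof}
The staircases show that $\rho_T$ is at most the minimum. Conversely, take a unit instance with $G=B$. We claim that $\OPT\le L(T,B)$. This is clear if $B=T$. Otherwise every $n_i$ is positive, by Lemma~\ref{lem:basic}(ii). Assign to arm $i$ the $n_i$ arms $G_{i-1}+1,\dots,G_i$ of $S(T,B)$. Their delays are at most $T-G_{i-1}\le n_iD_i$. They can therefore take over, in round-robin order, all plays of arm $i$ in an optimal schedule.
\end{proof}

\subsection{Exact Ratio of Oracle Greedy}
\begin{theorem}\label{thm:exact}
For every horizon $T$,
\[
\frac{10-2\sqrt3}{11}\le\rho_T\le\frac{10-2\sqrt3}{11}+O(T^{-1/2}).
\]
Moreover, there is $B\le\alpha^*T+O(\sqrt T)$ with $L(T,B)\ge T-O(\sqrt T)$.
\end{theorem}
\textbf{Proof Sketch:} The full proof is in Appendix~\ref{app:exact}. To beat greedy on a staircase, a schedule must repeat arms. If it repeats $m$ arms, the distances between their first and last plays add up to at most $m(T-m)$. The delays are distinct, so these distances cannot all be small, and optimizing over $m$ gives $\alpha^*$. For tightness we build a continuous schedule in which every one of these inequalities is an equality. It plays each arm once, twice or three times. We then round it.

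\subsection{Optimality among Deterministic Policies}
\begin{theorem}\label{thm:minimax}
Let $1\le B\le T$. Every deterministic delay-oblivious policy earns at most $B$ on some relabeling of $S(T,B)$. Hence the best worst-case ratio of such a policy at horizon $T$ is exactly $\rho_T$, and Oracle Greedy attains it.
\end{theorem}
\begin{proof}
Run the policy on $B$ unit arms that never return. Number the arms in the order in which they are played, with unplayed arms last. Arm $j$ is played no earlier than slot $j$, so with delay $T-j+1$ it would stay blocked through slot $T$. The policy therefore has the same run under these delays, and it plays each arm at most once. Now apply Lemma~\ref{lem:universal}.
\end{proof}

\begin{remark}[Consequence for Learning.]
When every reward equals $1$ with certainty, the UCB Greedy algorithm of~\cite{bsss}, with deterministic tie-breaking, is a deterministic delay-oblivious policy. So for each $T$ there is a noiseless instance on which its $(1-1/e)$-regret, that is, $(1-1/e)\OPT$ minus its reward, is at least $0.037\,T-O(\sqrt T)$. This instance has $\Theta(T)$ arms, so it does not conflict with bounds for a fixed instance as $T\to\infty$.
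\end{remark}

\section{Greedy Scheduling over Long Horizons}
We now ask how quickly the guarantee rises from $\alpha^*$ to $1-1/e$ as the horizon grows relative to the delays.

\begin{theorem}\label{thm:long}
With $\gamma$ as in~\eqref{eq:gamma},
\[
\bar\rho(\lambda)=1-\frac1e-e^{-(\gamma+o(1))\lambda}\qquad\text{as }\lambda\to\infty.
\]
In particular, since $\bar\rho$ is nondecreasing, $\bar\rho(\lambda)<1-1/e$ for every $\lambda$.
\end{theorem}

\begin{corollary}\label{cor:threshold}
Let $T^*(D)$ be the least horizon such that $\rho(T,D)\ge1-1/e$ for all $T\ge T^*(D)$. As $D\to\infty$,
\[
\Big(\frac1{2\gamma}-o(1)\Big)D\log D\le T^*(D)\le\Big(\frac1{\gamma}+o(1)\Big)D\log D .
\]
\end{corollary}

\begin{remark}[Role of the Two Ends of the Horizon.]
An arm on its own can be played $\lceil T/D_i\rceil$ times. The error term in~\cite{bsss} comes from granting this rounding to all arms at once. However, the arms compete for the early and late slots that the extra plays need. Near density $1$, where the ratio is worst, only an exponentially small part of the gain can be realized.
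\end{remark}

\textbf{Proof Sketch:} Both results are proved in Appendix~\ref{app:long}. At density $1-\varepsilon$, the bound~\eqref{eq:product} is about $(1-1/e)(1-\theta\varepsilon)T$, and staircases nearly attain it. So the ratio drops below $1-1/e$ when the optimum can leave fewer than $\theta\varepsilon T$ slots idle, instead of $\varepsilon T$. Rescale time to $[-1,1]$. Biasing the phases of periodically played arms adds to the rate of play a signal whose frequencies are all at least $\pi\lambda$. We construct such a signal that is at least $\varepsilon$ on the outer $1-\theta$ fraction of the horizon and is hardly negative on the rest, with $\varepsilon\approx e^{-\gamma\lambda}$. For the converse we weight the slots by a function whose frequencies are all below $\pi\lambda$. One analytic function drives both constructions, which is why the exponents agree.

\section{Randomized Scheduling with Unknown Delays}
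\subsection{Slowed Perturbed Greedy Algorithm}
The adversary of Theorem~\ref{thm:minimax} needs to know the order in which the arms will be tried. Algorithm~\ref{alg} randomizes that order. It also measures the delay of an arm only in slots that higher-ranked arms leave free. Arms of mean $0$ are discarded, so the scores are distinct almost surely.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\State \textbf{Initialize:} Draw independent uniform $y_i\in[0,1]$ and set the scores $w_i=\mu_i(1-e^{y_i-1})$.
\For{$t=1,2,\dots$}
\State Offer slot $t$ to the arms in decreasing order of score until one accepts. Idle if none does.
\State Arm $i$ accepts its $k$-th offer if and only if $D_i$ divides $k-1$.
\EndFor
\end{algorithmic}
\caption{Slowed Perturbed Greedy}\label{alg}
\end{algorithm}

Offers accepted by arm $i$ are at least $D_i$ slots apart, so the schedule is valid. The algorithm can also be run without being given the delays. Arm $i$ accepts its first offer and then declines until it is seen to return. Its return reveals $D_i$, and comes no later than its offer number $D_i+1$.

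\subsection{Analysis and an Upper Bound}
\begin{theorem}\label{thm:random}
For every instance and every $T$, the expected reward of Algorithm~\ref{alg} is at least $(1-1/e)\OPT$.
\end{theorem}
The proof is in Appendix~\ref{app:random}. Some constant loss remains for every delay-oblivious policy.

\begin{proposition}\label{prop:randomupper}
No randomized delay-oblivious policy guarantees a ratio above $2\sqrt2-2$ on all instances and horizons.
\end{proposition}
\begin{proof}
Take $K$ unit arms, $m\le K$ and $T=K+m$. A uniformly random set of $m$ arms has delay $K$, and the others have delay $T$. Playing that set first and last gives $\OPT=T$. No arm can be played three times. An arm can be played twice only if it belongs to the set and is first played by slot $m$. Nothing returns before slot $K+1$, so the first $m$ choices are independent of the set. The expected reward is thus at most $K+m^2/K$. Let $m/K\to\sqrt2-1$.
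\end{proof}

\section{Conclusion}
The guarantee of Oracle Greedy that holds at all horizons is $(10-2\sqrt3)/11$, and improving it requires randomization or advance knowledge of the delays. Over long horizons the guarantee approaches $1-1/e$ from below, at the exponential rate $\gamma$. Two constants remain open: the best randomized delay-oblivious ratio, which lies in $[1-1/e,\,2\sqrt2-2]$, and the leading constant of $T^*(D)$.

\appendix

\section{Proof of the Exact Ratio, Theorem~\ref{thm:exact}}\label{app:exact}

\textbf{Upper Bound on the Optimum:} By Lemma~\ref{lem:universal}, the inequality $\rho_T\ge\alpha^*$ amounts to $B\ge\alpha^*L(T,B)$ for all $B$. Put $d=T-B$ and $E=L(T,B)-B$, so that $E\le d$. We may assume that $E>0$ and $B<\alpha^*T$. The delays are $d+1,\dots,T$ with $d>T/3$, so no arm is played four times.

Choose an optimal schedule that uses every arm. One exists, because an unused arm can take over a play of a repeated arm. Suppose that $m$ arms are played at least twice and that $r$ of them are played three times. Then $E=m+r$ and $m\ge1$.

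The \emph{span} of a repeated arm is the distance from its first play to its last. The first plays occupy distinct slots, as do the last plays, so the $m$ spans add up to at most $m(T-m)$. Each span is at least the delay, and at least twice the delay for an arm played three times. Hence
\[
m(B+d-m)\ge\sum_{j=1}^m(d+j)+\sum_{j=1}^r(d+j)\ge d(m+r)+\frac{m^2+r^2}2 .
\]
Using $d\ge E$ and $r=E-m$, we obtain
\[
mB\ge Er+\tfrac32m^2+\tfrac12r^2=\tfrac32E^2+2m^2-2Em\ge(2\sqrt3-2)Em,
\]
where the last step is the AM--GM inequality. Therefore
\[
\frac{B}{B+E}\ge\frac{2\sqrt3-2}{2\sqrt3-1}=\alpha^*.
\]

\textbf{Fractional Schedules:} We set up a continuous version of the staircase, in a form that also serves Appendix~\ref{app:long}. Fix a positive integer $\lambda$, a \emph{width} $b\in(0,2/3]$, a scale $p>0$ and a real interval $I$ of length $\lambda p$.

An \emph{itinerary} is a pair $(\delta,J)$, where $\delta\in[(1-b)p,p]$ and $J\subset I$ is a set whose points are at least $\delta$ apart. A \emph{fractional schedule} is a measure on itineraries whose $\delta$-marginal is Lebesgue measure on $[(1-b)p,p]$. Its \emph{load} is the measure that gives a set $A\subset I$ the integral of $|J\cap A|$. We require the load to have a density $f$. The \emph{coverage} is the average of $\min(1,f)$ over $I$. Rescaling times and masses by the same factor preserves both width and coverage.

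\begin{lemma}\label{lem:round}
Suppose that a fractional schedule with parameter $\lambda$ has width $b$ and coverage $c$. Let $P$ be a positive integer, $T=\lambda P$ and $\zeta=\sqrt{\lambda/P}$. Then some staircase $S(P,B)$ with $B\le(b+30\zeta)P$ has $\OPT\ge(c-16\zeta)T$ at horizon $T$. In particular, if $c\ge1/2$, then $\rho(\lambda P,P)\le b/c+O(\zeta)$, with an absolute implied constant.
\end{lemma}
\begin{proof}
If $\zeta>1/30$, take $B=P$. Otherwise let $\ell=\lceil\sqrt T\rceil\le2\zeta P\le P/15$ and $B=\lceil bP\rceil+4\ell$. Then $B\le(b+10\zeta)P\le P$.

Rescale so that $p=P$ and $I=[0,T]$. Cut $(0,T]$ into the cells $((k-1)\ell,k\ell]\cap(0,T]$. The length of a cell equals the number of integers in it. The \emph{type} of an itinerary records the cell of $\delta$ and the cells of the points of $J$. Consider the types of positive mass. Their masses are a nonnegative solution of at most $2\lceil T/\ell\rceil\le4T/\ell$ linear equations, which prescribe the $\delta$-mass and the load of each cell. Take a basic nonnegative solution of these equations, which has at most $4T/\ell$ nonzero entries, and round it down. This gives a finite list of itineraries. Since $|J|\le3\lambda+1\le4\lambda$, the total load lost is at most $16\lambda T/\ell\le16\zeta T$.

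In each cell, move the points of the listed itineraries to distinct integer slots of that cell, and discard any points left over once the cell is full. At least $(c-16\zeta)T$ slots are filled.

Next give the listed itineraries distinct integer labels $a\le P$, each in the cell of its $\delta$. This is possible because the $\delta$-marginal is Lebesgue measure on a subset of $(0,P]$. Two slots of one itinerary are more than $\delta-2\ell>a-3\ell$ apart. Also $P\ge a-3\ell>\delta-4\ell\ge P-B$. So $S(P,B)$ has an arm of delay $a-3\ell$, and that arm can play all the slots of the itinerary.

The last assertion follows because Oracle Greedy earns $\lambda B$.
\end{proof}

\textbf{Coupling Three Uniform Variables:} Let $X,Y,Z$ be intervals whose midpoints satisfy $c_X+c_Y=c_Z$ and whose lengths satisfy the triangle inequalities. Choose $\mathbf u,\mathbf v\in\mathbb R^3$ with $2|\mathbf u|=|X|$, $2|\mathbf v|=|Y|$ and $2|\mathbf u+\mathbf v|=|Z|$. For $\boldsymbol\omega$ uniform on the unit sphere, put
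\[
x=c_X+\langle\mathbf u,\boldsymbol\omega\rangle,\qquad y=c_Y+\langle\mathbf v,\boldsymbol\omega\rangle .
\]
By Archimedes' theorem, a linear function of $\boldsymbol\omega$ is uniform on its range. Thus $x$, $y$ and $x+y$ are uniform on $X$, $Y$ and $Z$. Moreover, $(x-y)/2$ is uniform on an interval of length $|\mathbf u-\mathbf v|$.

\textbf{The Tight Schedule:} Let $w=2\sqrt3$, $\lambda=1$, $p=3w+8$ and $I=[0,p]$. We use the delays $[w+4,3w+8]$, so the width is $(2w+4)/(3w+8)=\alpha^*$. Each row of the following table satisfies the midpoint condition and the triangle inequalities.

\begin{center}
\begin{tabular}{cccccc}
\toprule
Row & Mass & $X$ & $Y$ & $Z$ & Range of $\delta$\\
\midrule
1 & $1$ & $[0,w-1]$ & $[0,w-1]$ & $[w-2,w]$ & $[w+4,w+5]$\\
2 & $2$ & $[w-1,w+3]$ & $[w-1,w+3]$ & $[2w+1,2w+3]$ & $[w+5,w+7]$\\
3 & $4w-12$ & $[0,w]$ & $[w-1,w+3]$ & $[w+1,2w+1]$ & $[w+7,2w+7]$\\
4 & $12-3w$ & $[0,w-1]$ & $[w,w+3]$ & $[w+1,2w+1]$ & $[w+7,2w+7]$\\
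\bottomrule
\end{tabular}
\end{center}

In each row, draw $(x,y)$ from the coupling and then exchange $x$ and $y$ with probability $1/2$. Give the stated mass to the resulting distribution of itineraries, where
\begin{align*}
\delta&=(p-x-y)/2, & J&=\{x,\,x+\delta,\,p-y\} &&\text{in row 1},\\
\delta&=p-x-y, & J&=\{x,\,p-y\} &&\text{in rows 2--4}.
\end{align*}
The masses of rows 3 and 4 add up to $w$. So the $\delta$-marginal of the four rows is Lebesgue measure on $[w+4,2w+7]$.

We now compute the load of the first plays. Since $w^2=12$, its density is
\begin{align*}
\frac{1+(6-3w/2)}{w-1}+\frac{2w-6}{w}&=\Big(\frac w2-1\Big)+\Big(2-\frac w2\Big)=1&&\text{on }[0,w-1],\\
\frac{2+(2w-6)}{4}+\frac{2w-6}{w}&=\Big(\frac w2-1\Big)+\Big(2-\frac w2\Big)=1&&\text{on }[w-1,w],\\
\frac{2+(2w-6)}{4}+\frac{6-3w/2}{3}&=\Big(\frac w2-1\Big)+\Big(2-\frac w2\Big)=1&&\text{on }[w,w+3].
\end{align*}
By symmetry, the last plays have density $1$ on $[2w+5,p]$.

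The interval $[w+3,2w+5]$ remains. It has length $w+2$ and midpoint $p/2$. The middle play of row 1 is $p/2+(x-y)/2$, which is uniform on an interval with the same midpoint. By the parallelogram law, the length of that interval is $\sqrt{(w-1)^2-1}$, which lies between $1$ and $w+2$. So the middle plays fit, with density at most $1$, and leave a load of $w+1$ unfilled. The unused delays $[2w+7,3w+8]$ also have mass $w+1$. We give each of them a single play, distributed according to the unfilled load.

The coverage is $1$, and Lemma~\ref{lem:round} with $P=T$ completes the proof. \qed

\section{Proof of the Convergence Exponent, Theorem~\ref{thm:long} and Corollary~\ref{cor:threshold}}\label{app:long}

\subsection{An Analytic Function}
Fix $a\in(0,1)$. On the upper half-plane let
\[
V(z)=\sqrt{\frac{z^2-a^2}{z^2-1}},\qquad \Phi(z)=\int_0^zV(\xi)\,d\xi,
\]
with the branch for which $V(z)=1+O(|z|^{-2})$ at infinity. Then $\Phi$ extends continuously to the real axis, and $\Phi(z)-z$ is bounded.

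The boundary values of $V$ are positive for $|x|<a$ and for $|x|>1$. They equal $-i|V|$ on $(a,1)$ and $i|V|$ on $(-1,-a)$. Consequently $\re\Phi=\pm\Phi(a)$ on $\pm[a,1]$, where $\Phi(a)>0$. Also $\im\Phi(x)=-h(x)$ for all real $x$, where
\[
h(x)=h_a(x)=\int_a^{|x|}\sqrt{\frac{y^2-a^2}{1-y^2}}\,dy\quad\text{for }a\le|x|\le1,
\]
$h(x)=0$ for $|x|\le a$, and $h(x)=h(1)$ for $|x|\ge1$. The number $h_a(1)$ is continuous in $a$, and $\gamma=\pi h_\theta(1)$.

Let $v=\re V$ on the real axis. This function is even and nonnegative, and it vanishes on $(a,1)$. The Schwarz integral formula, applied to $V-1$, gives
\[
V(z)=\frac1{\pi i}\int_0^\infty\frac{2z\,v(t)}{t^2-z^2}\,dt .
\]
Integrating from $0$ to $z$ and taking imaginary parts yields
\begin{equation}\label{eq:potential}
\frac1\pi\int_0^\infty\log\Big|1-\frac{z^2}{t^2}\Big|\,v(t)\,dt=\im\Phi(z).
\end{equation}
By continuity this also holds for real $z$.

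\subsection{Instances below $1-1/e$}
\begin{lemma}\label{lem:instances}
Let $\gamma'>\gamma$. For every sufficiently large integer $\lambda$ and every $P$,
\[
\rho(\lambda P,P)\le1-1/e-e^{-\gamma'\lambda}+O\big(\sqrt{\lambda/P}\big).
\]
\end{lemma}
\begin{proof}
Choose $a<\theta$ and $\eta>0$ such that
\[
a':=\frac{a+2\eta}{1-\eta}<\theta\qquad\text{and}\qquad\frac{\pi h_a(1)}{1-\eta}<\gamma'.
\]
Let $I=[-1+\eta,1-\eta]$, $p=|I|/\lambda$ and $\Omega=2\pi/p=\pi\lambda/(1-\eta)$.

\textbf{A High-Frequency Signal:} Choose $s\in[\Omega,\Omega+2\pi/\Phi(a)]$ with $s\Phi(a)\in2\pi\mathbb Z$, and put
\[
H(z)=e^{is\Phi(z)-sh(1)},\qquad g_0(z)=\frac{H(z)}{(1-iz/2)^2},\qquad \varepsilon=\tfrac13e^{s(h(a+\eta)-h(1))}.
\]
On the real axis $|H(x)|=e^{s(h(x)-h(1))}\le1$, and by the choice of $s$ we have $H(x)>0$ for $a\le|x|\le1$. On $[-1,1]$ the factor $(1-ix/2)^{-2}$ has modulus at most $1$ and real part at least $1/3$. Hence
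\begin{equation}\label{eq:signal}
\re g_0(x)\ge\varepsilon\quad(a+\eta\le|x|\le1),\qquad \re g_0(x)\ge-e^{-sh(1)}\quad(|x|\le1).
\end{equation}
As $\lambda\to\infty$, we have $\varepsilon\to0$ and $e^{-sh(1)}=o(\varepsilon)$.

Write $\widehat g_0(\omega)=\int g_0(x)e^{-i\omega x}dx$. Then $|\widehat g_0|\le\int(1+x^2/4)^{-1}dx=2\pi$. The function $H(z)e^{-isz}$ is bounded on the upper half-plane, so closing the contour there shows that $\widehat g_0(\omega)=0$ for $\omega\le s$.

Let $g$ be the convolution of $g_0$ with the triangular probability density on $[-\eta,\eta]$. The transform of that density is at most $4/(\eta\omega)^2$ in modulus. For large $\lambda$, Fourier inversion therefore gives
\[
g(x)=\int_\Omega^\infty A(\omega)e^{i\omega x}\,d\omega,\qquad |A(\omega)|\le\frac4{\eta^2\omega^2}\le\frac{\Omega}{2\omega^2}.
\]

\textbf{Realizing the Signal as a Load:} We use the delays $\delta\in[e^{-1+\varepsilon}p,p]$, so the width is $b=1-e^{-1+\varepsilon}$. For large $\lambda$ this range contains $(p/2,p]$. For $\delta\in(p/2,p]$, put $\omega_k=2^{k+1}\pi/\delta$ and
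\[
\chi_\delta(x)=\re\sum_{k\ge0}\omega_kA(\omega_k)e^{i\omega_kx}.
\]
For smaller $\delta$, put $\chi_\delta=0$. Each $\chi_\delta$ has period $\delta$ and mean zero, and $|\chi_\delta|\le\sum_{k\ge0}2^{-k-1}=1$. Thus $(1+\chi_\delta)/\delta$ is a probability density on $[0,\delta)$. Draw a phase $t$ from it and let $J=(t+\delta\mathbb Z)\cap I$.

As $\delta$ ranges over $(p/2,p]$, the frequency $\omega_k$ ranges over $[2^k\Omega,2^{k+1}\Omega)$, and $|d\delta/\delta|=|d\omega_k/\omega_k|$. So the load has density
\[
f(x)=\int_{e^{-1+\varepsilon}p}^{p}\frac{1+\chi_\delta(x)}\delta\,d\delta=1-\varepsilon+\re g(x).
\]

\textbf{The Ratio:} By~\eqref{eq:signal}, $f\ge1$ for $a+2\eta\le|x|\le1-\eta$, and $f\ge1-(1+o(1))\varepsilon$ on the rest of $I$. The coverage is therefore $c\ge1-(a'+o(1))\varepsilon$. The width satisfies $b\le1-(1+\varepsilon)/e=(1-1/e)(1-\theta\varepsilon)$. Hence
\[
b/c\le(1-1/e)\big(1-(\theta-a'-o(1))\varepsilon\big).
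\]
Since $\varepsilon\ge\frac13e^{-sh(1)}$ and $s=\pi\lambda/(1-\eta)+O(1)$, this is at most $1-1/e-e^{-\gamma'\lambda}$ for large $\lambda$. Apply Lemma~\ref{lem:round}.
\end{proof}

\subsection{A Band-Limited Weight}
\begin{lemma}\label{lem:window}
Let $0<\gamma'<\gamma$. There is $\theta'>\theta$ such that, for all sufficiently large $\lambda$, some continuous even function $q:\mathbb R\to[0,1]$ has the following properties.
\begin{enumerate}
\item[(a)] It is nonincreasing on $[0,\infty)$, and $\int_0^\infty q\ge\theta'$.
\item[(b)] For $|x|\ge1$ we have $q(x)\le e^{-\gamma'\lambda}x^{-2}$.
\item[(c)] For $|\omega|\ge\pi\lambda$ we have $\widehat q(\omega)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $a\in(\theta,1)$ and $\eta>0$ such that
\begin{equation}\label{eq:choice}
\frac{\pi(h_a(1)-\eta\log2)}{1+\eta}>\gamma'.
\end{equation}
Put $s=(\pi\lambda-2)/(2+2\eta)$ and $n=\lceil\eta s\rceil$, so that $2s+2n\le\pi\lambda$. Below, $C$ denotes constants independent of $\lambda$, and $\lambda$ is large.

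\textbf{An Entire Function of Size about $e^{-sh}$:} Let $d\nu=(s/\pi)v(t)\,dt$ on $[0,\infty)$. Let $t_k$ be the least point with $\nu([0,t_k])=k$, and let $I_k=[t_{k-1},t_k]$. Define
\[
\psi(z)=\prod_{k\ge1}\Big(1-\frac{z^2}{t_k^2}\Big).
\]
Since $\log(1+|z|^2/t^2)$ decreases in $t$, identity~\eqref{eq:potential} gives
\[
\sum_{k\ge1}\log(1+|z|^2/t_k^2)\le s\im\Phi(i|z|)\le s(|z|+C).
\]
Thus $\psi$ is entire, of exponential type at most $s$.

Fix $x>0$ and let $t_{j-1}\le x<t_j$. The function $u(t)=\log|1-x^2/t^2|$ decreases on $(0,x)$ and increases on $(x,\infty)$. By~\eqref{eq:potential}, $\int u\,d\nu=-sh(x)$. We have $u(t_k)\le\int_{I_k}u\,d\nu$ for $k<j$, and $u(t_k)\le\int_{I_{k+1}}u\,d\nu$ for $k\ge j$. Summing gives
\[
\log|\psi(x)|\le-sh(x)-\int_{I_j}u\,d\nu .
\]
Now $-u(t)\le\log(t/|t-x|)\le\log(1+x)+\log^+(1/|t-x|)$. Also $\nu([x-r,x+r])\le Cs\sqrt r$ for $r\le1$, because $v(t)\le C(1+|t-1|^{-1/2})$. Therefore
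\[
\int_{I_j}\log^+\frac1{|t-x|}\,d\nu\le\int_0^1\min(1,Cs\sqrt r)\,\frac{dr}r\le2\log s+C.
\]
Since $\psi$ is even, we conclude that
\begin{equation}\label{eq:psiupper}
|\psi(x)|\le Cs^2(1+|x|)e^{-sh(x)}\qquad(x\in\mathbb R).
\end{equation}

For a lower bound, let $x$ lie in a fixed compact subinterval of $(a,1)$. We have $u(t_k)\ge\int_{I_{k+1}}u\,d\nu$ for $1\le k\le j-2$, and $u(t_k)\ge\int_{I_k}u\,d\nu$ for $k>j$. Hence
\[
\log|\psi(x)|\ge-sh(x)+u(t_{j-1})+u(t_j)-\int_{I_j}u\,d\nu-\int_{I_1}u\,d\nu .
\]
The points $t_{j-1},t_j$ and the support of $\nu$ in $I_j$ lie in $[a/2,a]\cup[1,\infty)$, where $u$ is bounded. On $I_1$ the density of $\nu$ is of order $s$, so the last integral is $O(\log s)$. Thus, uniformly on the subinterval,
\begin{equation}\label{eq:psilower}
|\psi(x)|\ge s^{-C}e^{-sh(x)}.
\end{equation}

\textbf{The Weight:} Put
\[
F(x)=\frac{\psi(x)^2\sin^{2n}x}{x^5},\qquad Z=\int_0^\infty F,\qquad q(x)=\frac1Z\int_x^\infty F .
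\]
The function $F$ is odd, nonnegative on $(0,\infty)$, and entire of exponential type at most $2s+2n\le\pi\lambda$. By~\eqref{eq:psiupper},
\begin{equation}\label{eq:Ftail}
|F(x)|\le Cs^4e^{-2sh(1)}|x|^{-3}\qquad(|x|\ge1).
\end{equation}
So $q$ is even, integrable and nonincreasing on $[0,\infty)$, with $q(0)=1$. By the Paley--Wiener theorem, $\widehat F$ vanishes outside $[-\pi\lambda,\pi\lambda]$. Since $q'=-F/Z$ and $\widehat q$ is continuous, (c) follows.

Fix $a_-\in(\theta,a)$. Then fix $a_+\in(a,1)$ so close to $a$ that $h(a_+)<\eta\log(\sin a/\sin a_-)$. Applying~\eqref{eq:psilower} on $[(a+a_+)/2,a_+]$ gives
\[
Z\ge s^{-C}e^{-2sh(a_+)}\sin^{2n}a\ge e^{c_0s}\sin^{2n}a_-
\]
for some constant $c_0>0$. On the other hand, \eqref{eq:psiupper} gives $\int_0^{a_-}F\le Cs^4\sin^{2n-5}a_-$. Hence $q(a_-)\to1$, and (a) holds with $\theta'=(\theta+a_-)/2$.

Finally, $\sin a_->\sin\theta>1/2$, so $Z\ge4^{-n}$. By~\eqref{eq:Ftail},
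\[
q(x)\le Cs^4e^{-2s(h(1)-\eta\log2)}x^{-2}\qquad(|x|\ge1).
\]
Together with~\eqref{eq:choice}, this gives (b).
\end{proof}

\subsection{Greedy Lower Bound vs Weighted Upper Bound}
\begin{lemma}\label{lem:guarantee}
Let $0<\gamma'<\gamma$. For all sufficiently large $\lambda$ and all $T\ge\lambda D$,
\[
\rho(T,D)\ge1-\frac1e-3\max\Big\{0,\;e^{-\gamma'\lambda}-\frac1{15D}\Big\}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}(i), it suffices to treat a unit instance. Let $\sigma$ be its density. Take $q$ and $\theta'$ from Lemma~\ref{lem:window}, and put $\kappa=\int_0^\infty q$ and $\varepsilon=e^{-\gamma'\lambda}$.

\textbf{Weighted Upper Bound:} For $0<\delta\le2/\lambda$ and any $y$, Poisson summation and property (c) give
\begin{equation}\label{eq:poisson}
\sum_{k\in\mathbb Z}q(y+k\delta)=2\kappa/\delta .
\end{equation}
The same quantity bounds the sum of $q$ over any finite set whose points are at least $\delta$ apart. To see this, let $y$ be the smaller of $\delta$ and the least nonnegative point, with $y=\delta$ if there is no such point. Counting outwards from $0$, the $k$-th nonnegative point is at least $y+(k-1)\delta\ge0$, and the $k$-th negative point is at most $y-k\delta\le0$. Now use the monotonicity in (a).

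Give each integer $t$ the weight $Q(t)=q(x_t)$, where $x_t=(2t-1)/T-1$. Taking $\delta=2D_i/T$ above, the plays of arm $i$ in any valid schedule have total weight at most $\kappa T/D_i$. Taking $\delta=2/T$ in~\eqref{eq:poisson} gives $\sum_{t\in\mathbb Z}Q(t)=\kappa T$. By (b) and the convexity of $x^{-2}$, the integers outside $[T]$ have total weight at most $\varepsilon T\int_1^\infty x^{-2}dx=\varepsilon T$. Splitting the reward of each play as $(1-Q(t))+Q(t)$, we find
\begin{equation}\label{eq:weighted}
\OPT\le\sum_{t\in[T]}(1-Q(t))+\kappa\sigma T\le\big(1-\kappa(1-\sigma)+\varepsilon\big)T .
\end{equation}

\textbf{Comparison:} Since $\theta'>\theta$, there is $u_0\in(0,1/2]$, independent of $\lambda$, such that $\theta(e^u-1)\le\theta'u$ for $0\le u\le u_0$. We distinguish three cases.

Case 1: $\sigma\ge1$. Then~\eqref{eq:product} gives $G\ge(1-1/e)T\ge(1-1/e)\OPT$.

Case 2: $\sigma\le1-u_0$. Here $\OPT\le\sum_i\lceil T/D_i\rceil\le(1+1/\lambda)\sigma T$. The function $(1-e^{-\sigma})/\sigma$ is strictly decreasing, so it exceeds $1-1/e$ by a margin that depends only on $u_0$. By~\eqref{eq:product}, $G\ge(1-1/e)\OPT$ for large $\lambda$.

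Case 3: $\sigma=1-u$ with $0<u<u_0$. Since $\kappa\ge\theta'$, inequality~\eqref{eq:weighted} gives
\[
(1-1/e)\OPT\le(1-1/e)\big(1-\theta(e^u-1)\big)T+\varepsilon T=(1-e^{-\sigma}+\varepsilon)T .
\]
From $1-x\le e^{-x-x^2/2}$ and $1/2\le\sigma\le1$ we get
\[
\prod_i(1-1/D_i)\le e^{-\sigma}e^{-1/(4D)}\le e^{-\sigma}-\frac1{15D}.
\]
By~\eqref{eq:product}, $G\ge(1-1/e)\OPT-(\varepsilon-1/(15D))T$. Finally, $\OPT\ge G\ge(1-e^{-1/2})T\ge T/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Lemma~\ref{lem:guarantee} gives $1-1/e-\bar\rho(\lambda)\le3e^{-\gamma'\lambda}$ for each $\gamma'\in(0,\gamma)$ and large $\lambda$. For each $\gamma'>\gamma$, apply Lemma~\ref{lem:instances} at $\lceil\lambda\rceil$ and let $P\to\infty$. This gives $1-1/e-\bar\rho(\lambda)\ge e^{-\gamma'\lceil\lambda\rceil}$ for large $\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
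Let $c>1/\gamma$, and choose $\gamma'<\gamma$ with $c\gamma'>1$. For $\lambda=c\log D$ we have $e^{-\gamma'\lambda}=o(1/D)$. So for large $D$, Lemma~\ref{lem:guarantee} gives $\rho(T,D)\ge1-1/e$ whenever $T\ge cD\log D$.

Now let $0<c<1/(2\gamma)$, and choose $\gamma'>\gamma$ with $c\gamma'<1/2$. For $\lambda=\lfloor c\log D\rfloor$ we have $\sqrt{\lambda/D}=o(e^{-\gamma'\lambda})$. So for large $D$, Lemma~\ref{lem:instances} gives $\rho(\lambda D,D)<1-1/e$.
\end{proof}

\section{Proof of the Randomized Guarantee, Theorem~\ref{thm:random}}\label{app:random}
Fix $T$, and let $n_i$ be the number of plays of arm $i$ under Algorithm~\ref{alg}.

\textbf{Monotonicity:} If the arms ranked above $i$ take $k$ slots, then arm $i$ receives $T-k$ offers and $n_i=\lceil(T-k)/D_i\rceil$. So the number of slots taken by the arms with score above any given level is obtained from $0$ by applying, in order of rank, the maps
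\[
k\mapsto k+\lceil(T-k)/D_j\rceil
\]
of those arms. Each map sends $\{0,\dots,T\}$ into itself, is nondecreasing, and never decreases its argument. Deleting an arm therefore cannot increase this number.

List the scores of all plays in nonincreasing order, padded with zeros, as $u_1\ge\dots\ge u_T$. Let $u^{-i}_1\ge\dots\ge u^{-i}_T$ be the same list for the run without arm $i$. This second list does not depend on $y_i$, and we have just shown that $u_t\ge u_t^{-i}$ for every $t$.

\textbf{Comparison with the Optimum:} Let $O_i$ be the set of slots in which a fixed optimal schedule plays arm $i$. We compare slot $t$ of that schedule with position $t$ of the sorted list. The positions $t$ with $w_i>u_t^{-i}$ form a final segment of $[T]$. If this segment is $\{t_0,\dots,T\}$, then the arms ranked above $i$ take at most $t_0-1$ slots, and so
\[
n_i\ge\Big\lceil\frac{T-t_0+1}{D_i}\Big\rceil\ge|O_i\cap\{t_0,\dots,T\}|.
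\]
Thus $n_i\ge\sum_{t\in O_i}\mathbf 1\{w_i>u_t^{-i}\}$, which also holds when the segment is empty.

Since $\mu_i=w_i+\mu_ie^{y_i-1}$ and the sets $O_i$ are disjoint, the reward of the algorithm is
\[
\sum_{t=1}^Tu_t+\sum_i\mu_ie^{y_i-1}n_i\ \ge\ \sum_i\sum_{t\in O_i}\Big(u_t^{-i}+\mu_ie^{y_i-1}\mathbf 1\{w_i>u_t^{-i}\}\Big).
\]
Consider one term, and condition on all $y_j$ with $j\ne i$. If $u_t^{-i}\ge(1-1/e)\mu_i$, the term is at least $(1-1/e)\mu_i$. Otherwise $u_t^{-i}=\mu_i(1-e^{y-1})$ for some $y\in(0,1]$, and $w_i>u_t^{-i}$ exactly when $y_i<y$. The conditional expectation of the term is then
\[
\mu_i(1-e^{y-1})+\mu_i\int_0^ye^{x-1}\,dx=(1-1/e)\mu_i .
\]
Summing over $i$ and $t\in O_i$ gives $(1-1/e)\OPT$. \qed

\end{document}
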